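# A Predictive Characterization and a Canonical Representation for Mixtures of Species Sampling Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bassetti and Ladelli proved that a mixture of species sampling sequences is generated by a latent exchangeable partition and an independent latent exchangeable sequence. We derive this representation from a property of the observations: the law of a new value depends on the values already seen, but not on their multiplicities. For regular sequences with infinitely many species, this property holds if and only if the latent sequence can be chosen with linear reinforcement. The only exception involves a single spike, and for it we give a necessary and sufficient condition. The representation obtained is unique and explicit, and every other latent representation factors through it. We also extend the predictive characterization of Hansen and Pitman from diffuse base measures to all base measures with infinite support.

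**Keywords:** species sampling models; exchangeable random partitions; predictive distributions; sufficientness postulates; identifiability

## 1. Introduction

A large part of Bayesian nonparametrics rests on random probabilities of the form

$$P=\sum_{j\ge1}p_j\delta_{Z_j}+\Big(1-\sum_{j\ge1}p_j\Big)\tilde H.\tag{1}$$

Here $Z=(Z_j)_{j\geq 1}$ is an exchangeable sequence in a Polish space $\mathbb X$ with directing measure $\tilde H$, and the weights are independent of $Z$. A sequence $\xi$ sampled from $P$ is a *species sampling sequence* (SSS) if $\tilde H$ is non-random and diffuse [1]. It is a *generalized* one (gSSS) if $\tilde H$ is non-random but may have atoms [2], as in spike-and-slab priors [3]. In general, it is a *mixture of species sampling sequences* (mSSS). This class was introduced by Bassetti and Ladelli [4] and covers samples from hierarchical priors [5]. For a multivariate theory with a non-random diffuse base measure, see [6].

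The main theorem of [4] states that $\xi$ is an mSSS exactly when

$$(\xi_n)_{n\ge1}=(Z_{\mathscr C_n(\Pi)})_{n\ge1}\quad\text{a.s.},\tag{2}$$

where $\Pi$ is an exchangeable partition independent of an exchangeable sequence $Z$, and $\mathscr C_n(\Pi)$ is the index of the block containing $n$.

That theorem leaves two questions open. The first is which representation to use, since even the Pitman–Yor process has many [7]. The second is how to recognize (2) from the predictions of $\xi$. For SSS, the second question was answered by Hansen and Pitman [8]: an exchangeable sequence whose new values are drawn from a fixed diffuse measure is an SSS. Their hypothesis excludes both atoms in the base measure and learning about it.

We allow both. Let $\xi^*_1,\xi^*_2,\dots$ be the distinct values, or *species*, in order of appearance. We ask that, when $\xi_{1:n}=(\xi_1,\dots,\xi_n)$ contains $k$ species,

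$$\mathbb P\{\xi_{n+1}\in\cdot\mid\xi_{1:n}\}=\sum_{i=1}^k w_i(\xi_{1:n})\,\delta_{\xi_i^*}(\cdot)+w_0(\xi_{1:n})\,K_k(\cdot\mid\xi^*_{1:k}).\tag{NV}$$

The weights are arbitrary measurable functions, and $K_k$ is an arbitrary probability kernel that gives no mass to the species already seen. The following statement collects the main results of Section 5. Regularity is a condition on null sets, given in Definition 1.

*Let $\xi$ be a regular exchangeable sequence with infinitely many species, and suppose that the law of $\xi_1$ does not have exactly one atom. Then the following are equivalent:*

1. *$\xi$ satisfies* (NV);
2. *$\xi$ has a representation* (2) *in which, for every value $x$ occurring $n_x\ge1$ times in $Z_{1:n}$,*
$$\mathbb P\{Z_{n+1}=x\mid Z_{1:n}\}=\frac{b(x)+\gamma(n_x-1)}{1+\gamma(n-1)},$$
*where $\gamma\ge0$ and $\operatorname{ess\,inf}b(Z_1)=0$;*
3. *the directing measure of $\xi$ is* (1), *with $Z$ as in 2.*

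*The laws of $\Pi$ and $Z$ are then unique, and every representation* (2) *of $\xi$ is obtained by factoring the law of $\Pi$.*

We also settle the case of exactly one atom, where a second family appears and (NV) alone is not enough. The essential step is to construct $\Pi$ from the law of $\xi$. Since $Z$ has ties in general, $\Pi$ is not the observed partition.

Condition (NV) is a sufficientness postulate in the tradition of Johnson; see [9–11]. Unlike those postulates, it does not restrict the probabilities of repeating an observed species. For feature allocation models, postulates on new features alone are studied in [12]. The recovery of a partition law from i.i.d. labels of known law is studied in [13–15]; here, both latent laws are unknown.

Section 2 fixes the notation. Section 3 gives the definitions and the first consequences of (NV). Section 4 solves the resulting system of equations. Section 5 contains the representation theorems, their consequences, and examples on the role of the hypotheses.

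## 2. Background Materials

### 2.1. Latent Representations

Let $\mathcal P_n$ be the set of partitions of $[n]=\{1,\dots,n\}$, with blocks listed by their least elements, and let $|\rho|$ be the number of blocks of $\rho$. We write $\mathbf n=(n_1,\dots,n_k)$ for a vector of positive integers with sum $n$, $1^k$ for $(1,\dots,1)$, and $e_i$ for the $i$-th unit vector. A function of $\mathbf n$ evaluated at a partition is evaluated at its block sizes.

The laws of exchangeable partitions of $\mathbb N$ correspond one-to-one to the *exchangeable partition probability functions* (EPPFs). These are the non-negative symmetric functions with $\mathfrak q(1)=1$ and $\mathfrak q(\mathbf n)=\sum_i\mathfrak q(\mathbf n+e_i)+\mathfrak q(\mathbf n,1)$; see [16]. The EPPF of the partition into singletons is denoted by $\mathfrak e$.

**Theorem 1** ([4], Proposition 3)**.** *An exchangeable sequence has a directing measure of the form* (1) *if and only if* (2) *holds on a possibly enlarged probability space. The sequences $Z$ in the two formulas have the same law, and $\Pi$ is the paintbox partition of the weights.*

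We write $\mathfrak q*Z$ for the sequence (2) with $\Pi\sim\mathfrak q$. We allow the trivial case $\mathfrak e*Z=Z$, but, as in [4], the name mSSS requires $\mathfrak q\ne\mathfrak e$, that is, $\mathfrak q(2)>0$.

Merging the blocks of $\Pi\sim\mathfrak q$ according to an independent partition with EPPF $\mathfrak r$ gives an exchangeable partition, whose EPPF is denoted by $\mathfrak q*\mathfrak r$. By construction, $\mathfrak q*(\mathfrak r*Z)$ and $(\mathfrak q*\mathfrak r)*Z$ have the same law.

### 2.2. Joint Law of Species and Multiplicities

For a set $A$, let $A^{(k)}$ be the set of $k$-tuples of distinct points of $A$. Let $\xi$ be exchangeable, with directing measure $P$ and marginal law $H$. Define

$$\mu_{\mathbf n}(A)=\mathbb E\int_A\prod_{i=1}^kP\{x_i\}^{n_i-1}\,P^{\otimes k}(d\mathbf x),\qquad A\subset\mathbb X^{(k)}.\tag{3}$$

This is the probability that $\xi_{1:n}$ induces a prescribed partition with block sizes $\mathbf n$, with values in $A$. The family is *symmetric*, meaning invariant under simultaneous permutations of $\mathbf n$ and $\mathbf x$, and

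$$\mu_{\mathbf n}=\sum_{i}\mu_{\mathbf n+e_i}+\mu_{(\mathbf n,1)}(\cdot\times\mathbb X).\tag{4}$$

Conversely, by Kolmogorov's theorem, every symmetric family of measures satisfying (4) and $\mu_{(1)}(\mathbb X)=1$ defines an exchangeable law.

Put $\lambda_k=\mu_{1^k}$. Since $\mu_{\mathbf n}\le\lambda_k$, we may define

$$g_{\mathbf n}=\frac{d\mu_{\mathbf n}}{d\lambda_k}\in[0,1],\qquad r_k=1-\sum_i g_{1^k+e_i}=\frac{d\lambda_{k+1}(\cdot\times\mathbb X)}{d\lambda_k}.$$

The predictive probability of repeating the $i$-th species is $g_{\mathbf n+e_i}/g_{\mathbf n}$. The number $r_k(\mathbf x)$ is the probability of a new species given $\xi_{1:k}=\mathbf x$. On $\mathbb X^{(k)}$, "a.e." refers to $\lambda_k$. The corresponding objects for $Z$ carry a superscript.

If $\xi=\mathfrak q*Z$, conditioning on the latent partition, as in Section 4 of [4], gives

$$\mu_{\mathbf n}=\sum_{\rho}\mathfrak q(\rho)\,\mu^Z_{\mathbf m}.\tag{5}$$

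Here and below, $\rho=(\rho_1,\dots,\rho_k)$ runs over $\mathcal P_{n_1}\times\dots\times\mathcal P_{n_k}$, and $\mathfrak q(\rho)$ is evaluated at the list of all block sizes. We write $m_i=|\rho_i|$ and $m=\sum_i m_i$. In particular, $\lambda_k=\mathfrak q(1^k)\lambda_k^Z$. When $\mathfrak q(1^k)>0$, (5) becomes

$$g_{\mathbf n}=\frac1{\mathfrak q(1^k)}\sum_\rho\mathfrak q(\rho)f_{\mathbf m},\tag{6}$$

with $f=g^Z$.

## 3. Sequences Whose New Values Ignore Multiplicities

### 3.1. Definitions and Related Models

We say that $\xi$ has *infinitely many species* if it takes infinitely many values almost surely.

**Definition 1.** *The sequence $\xi$ is* regular *if $\lambda_k\otimes\lambda_l\ll\lambda_{k+l}$ on $\mathbb X^{(k+l)}$ for all $k,l\ge1$.*

In words, species that can be seen in separate samples can also be seen together. Every gSSS with infinitely many species is regular. So is every mSSS with infinitely many species whose base measure has a strictly positive density with respect to a fixed σ-finite measure.

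**Definition 2.** *An exchangeable sequence $Z$ is* linear *if there are $\gamma\ge0$ and a measurable $b:\mathbb X\to[0,1]$ such that*

$$\mathbb P\{Z_{n+1}=x\mid Z_{1:n}\}=\frac{b(x)+\gamma(n_x-1)}{1+\gamma(n-1)}\quad\text{whenever }n_x\ge1.\tag{7}$$

*It is* reduced *if, in addition, $\operatorname{ess\,inf}b(Z_1)=0$.*

*An exchangeable sequence is of* spike type *if its directing measure is $V\delta_z+(1-V)\tilde H^c$, where $z$ is a fixed point, $0\le V<1$, $\mathbb P\{V>0\}>0$, $\tilde H^c$ is a.s. diffuse, and $V$ and $\tilde H^c$ are independent given $\{V>0\}$.*

*A sequence is* elementary *if it is reduced linear or of spike type.*

With $[a]_N=a(a+\gamma)\cdots(a+(N-1)\gamma)$, rule (7) is equivalent to $g^Z=f$, where

$$f_{\mathbf m}(\mathbf x)=\frac{\prod_i[b(x_i)]_{m_i-1}}{[1+\gamma(k-1)]_{m-k}}.\tag{8}$$

Sequences without ties are linear with $b=0$. I.i.d. sequences are linear with $\gamma=0$ and $b(x)=H\{x\}$. For any exchangeable $Z$, the marked sequence $(Z_n,\tilde H\{Z_n\})_n$ is linear with $\gamma=0$ and $b(x,s)=s$. By Lemma 2 below, every mSSS therefore satisfies (NV) once each observation is marked with its base mass.

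**Definition 3.** *An atom $z$ of $H$ is a* spike *of $\xi$ if every $r_k$ is a.e. constant on the tuples that avoid $z$. Its* rank *$J$ is defined by $\xi^*_J=z$, with $J=\infty$ if $z$ never appears. The rank is* mixed geometric *if $\mathbb P\{J=l+1\}=\mathbb E[V(1-V)^l]$ for all $l\ge0$, for some random $V\in[0,1]$.*

### 3.2. First Consequences of (NV)

**Lemma 1.** *Condition* (NV) *holds if and only if every $g_{(\mathbf n,1)}$ has a version that does not depend on its last argument.*

**Proof.** Condition (NV) says that $\mu_{(\mathbf n,1)}=\mu_{(\mathbf n,1)}(\cdot\times\mathbb X)\otimes K_k$ for every $\mathbf n$ of length $k$. This includes $\lambda_{k+1}$, so $g_{(\mathbf n,1)}$ is the density between the two marginals on $\mathbb X^{(k)}$. For the converse, obtain $K_k$ by disintegrating $\lambda_{k+1}$. □

**Lemma 2.** *Linear sequences and sequences of spike type satisfy* (NV). *If $Z$ satisfies* (NV), *so does $\mathfrak q*Z$.*

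*Suppose that $\xi=\mathfrak q*Z$ has infinitely many species. Then $Z^*=\xi^*$, every $\mathfrak q(1^k)$ is positive, and the law of $Z$ is determined by $\mathfrak q$ and the law of $\xi$. Moreover,* (NV) *for $\xi$ implies* (NV) *for $Z$.*

**Proof.** For linear sequences, apply Lemma 1 to (8). For the spike type, $g^Z_{\mathbf m}$ vanishes if a species other than $z$ is repeated, and

$$g^Z_{(a,1^l)}(z,\cdot)=\mathbb E[V^a(1-V)^l]\big/\mathbb E[V(1-V)^l],$$

so Lemma 1 applies again. In (6), $n_i=1$ forces $m_i=1$, which transfers (NV) to $\mathfrak q*Z$.

If $\xi$ has infinitely many species, then $\Pi$ has infinitely many blocks, so $Z^*=\xi^*$. Also $\lambda_k\ne0$, so $\mathfrak q(1^k)>0$. The system (6) is then triangular with positive diagonal. Its inverse expresses each $g^Z_{(\mathbf m,1)}$ as a linear combination of functions $g_{(\mathbf n,1)}$. The remaining claims follow. □

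Let $Q_k$ be the law of $\xi^*_{1:k}$, let $\tilde\Pi_n$ be the partition induced by $\xi_{1:n}$, and let $\tau_i$ exchange the terms $i$ and $i+1$ of a sequence.

**Lemma 3.** *Assume* (NV) *and infinitely many species. If $\pi\in\mathcal P_n$ has $k$ blocks, then*

$$\lambda_k(d\mathbf x)=\prod_{j<k}r_j(x_{1:j})\,Q_k(d\mathbf x),\qquad \mathbb P\{\tilde\Pi_n=\pi\mid\xi^*\}=g_\pi(\xi^*_{1:k})\prod_{j<k}r_j(\xi^*_{1:j}).\tag{9}$$

*For every measurable $\Phi\ge0$,*

$$\mathbb E[r_i(\xi^*_{1:i})\Phi(\xi^*)]=\mathbb E[r_i(\xi^*_{1:i})\Phi(\tau_i\xi^*)].\tag{10}$$

**Proof.** Sum (NV) over the possible discovery times, which are a.s. finite. Given a sample with $k$ species, the later species are then generated by $K_k,K_{k+1},\dots$. Thus $Q_{k+1}=Q_k\otimes K_k$, whereas $\lambda_{k+1}=(r_k\lambda_k)\otimes K_k$. This gives (9).

Since $P$ is a.s. not finitely supported, every $r_j$ is a.e. positive, and $Q_l\ll\lambda_l$ by (3). For $l>i$, it follows that $r_iQ_l=\lambda_l/\prod_{j<l,\,j\ne i}r_j$. The right-hand side is invariant under $\tau_i$, which proves (10). □

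We now regard the densities as functions on the set of species.

**Definition 4.** *An* array *on a countably infinite set $S$ is a family of functions $g_{\mathbf n}:S^{(k)}\to[0,1]$ with the following properties.*

- **(A1)** *The family is symmetric, and $g_{1^k}=1$.*
- **(A2)** *$g_{\mathbf n}(\mathbf x)$ does not depend on the $x_i$ with $n_i=1$. We write $h_k(x)=g_{(2,1^{k-1})}(x,\cdot)$.*
- **(A3)** *$g_{\mathbf n}=\sum_ig_{\mathbf n+e_i}+r_kg_{(\mathbf n,1)}$, where $r_k(\mathbf x)=1-\sum_ih_k(x_i)>0$.*

*We shall also use two further properties.*

- **(A4)** *For all $\mathbf n$ and $\mathbf x$, $\ \sum_{l_1+\dots+l_k=N}\binom N{\mathbf l}g_{\mathbf n+\mathbf l}(\mathbf x)\to0$ as $N\to\infty$.*
- **(A5)** *If, for some $k_0$, every $h_k$ with $k\ge k_0$ is a non-decreasing function of $h_{k_0}$, then each set $\{x\in S:h_{k_0}(x)<c\}$ is empty or infinite.*

*A point $z\in S$ is* lone *if every $h_k$ is constant on $S\setminus\{z\}$ and some $h_k$ is not constant on $S$.*

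**Lemma 4.** *Assume* (NV) *and infinitely many species. Almost surely,* (A1)–(A5) *hold on $S=\{\xi_1,\xi_2,\dots\}$. If $\xi$ is regular, they also hold on the set of all values of a sequence of independent copies of $\xi$.*

**Proof.** By exchangeability, $S^{(k)}$ a.s. avoids any given $\lambda_k$-null set. Hence (A1)–(A3) follow from (4) and Lemma 1. The sum in (A4) is non-increasing in $N$, and its integral is at most the probability that no new species appears at times $n+1,\dots,n+N$. It therefore tends to zero a.e.

For (A5), it suffices to consider a fixed $k_0$ and a rational $c$. Let $E$ be the event that the hypothesis of (A5) holds and that $L=\{x\in S:h_{k_0}(x)<c\}$ is finite. Put $E_i=E\cap\{\xi_i^*\in L\}$.

For $i\ge k_0$, on $E_i\setminus E_{i+1}$ one has $h_i(\xi_i^*)\le h_i(\xi^*_{i+1})$, so applying $\tau_i$ does not increase $r_i$. Taking $\Phi=\mathbf 1_{E_{i+1}\setminus E_i}/r_i$ in (10) gives

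$$\mathbb P(E_{i+1}\setminus E_i)\ge\mathbb P(E_i\setminus E_{i+1}).$$

Thus $\mathbb P(E_i)$ is non-decreasing for $i\ge k_0$. It tends to zero because $L$ is finite on $E$, so it vanishes for $i\ge k_0$. By (10), $\mathbb P(E_{i+1})=0$ implies $\mathbb P(E_i)=0$ for every $i$. Hence $L$ is a.s. empty on $E$.

Under regularity, distinct tuples formed from independent copies also avoid $\lambda_k$-null sets, which gives (A1)–(A4) on the union. A failure of (A5) on the union would be a failure on one of the copies. □

**Remark 1.** *Under the hypotheses of Lemma 3, a spike $z$ is the only atom of $H$.* Indeed, each $h_k$ is constant on $S\setminus\{z\}$, so the product in (9) is unchanged when two species other than $z$ are exchanged. For $z'\ne z$, this gives $\mathbb P\{\xi_1^*=z',\xi_k^*\ne z\}=\mathbb P\{\xi_k^*=z',\xi_1^*\ne z\}$. Letting $k\to\infty$ yields $H\{z'\}=0$.

## 4. Structure of Arrays

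This section is deterministic. Throughout, $g$ is an array on $S$.

### 4.1. Expansion around a Limit Species

A *limit species* $o$ is a sequence of distinct points $o_j\in S$ along which every $h_k$ converges, say to $\alpha_k$. By a diagonal argument, every sequence of distinct points contains one.

For $\mathbf n$ of length $k-1\ge0$, (A3) reads

$$g_{(\mathbf n,s+1)}(\mathbf x,y)=g_{(\mathbf n,s)}(\mathbf x,y)-\sum_ig_{(\mathbf n+e_i,s)}(\mathbf x,y)-r_k(\mathbf x,y)\,g_{(\mathbf n,1,s)}(\mathbf x,\cdot,y).\tag{11}$$

An induction on $s$, in the spirit of [8] and starting from (A2), gives constants $C_{k,s}$ such that

$$|g_{(\mathbf n,s)}(\mathbf x,y)-g_{(\mathbf n,s)}(\mathbf x,y')|\le C_{k,s}\max_{j\le k+s}|h_j(y)-h_j(y')|.$$

Changing one argument at a time, we see that $g_{\mathbf n}$ converges when some of its arguments are points $o_j$ with distinct indices tending to infinity. We write $o$ for each such argument. Properties (A1)–(A3) pass to the limit, except that $r_k$ may vanish. Put

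$$\kappa(\mathbf n)=g_{\mathbf n}(o,\dots,o),\qquad v_k=1-k\alpha_k,\qquad\beta_k=h_k-\alpha_k,$$

so that

$$r_k(\mathbf x)=v_k-\sum_i\beta_k(x_i).\tag{12}$$

If all $v_k$ are positive, (A3) shows that $\mathfrak q(\mathbf n)=v_1\cdots v_{k-1}\kappa(\mathbf n)$ is an EPPF with $\mathfrak q(1^{k+1})/\mathfrak q(1^k)=v_k$. We call it the *EPPF of $o$*.

For $y\in S$ and $n\ge k\ge1$, define $W_y(k,n)$ by

$$W_y(k,k)=1,\qquad W_y(k,n+1)=v_nW_y(k,n)-(v_k-\beta_k(y))\,W_y(k+1,n+1).\tag{13}$$

In particular, $W_y(k,k+1)=\beta_k(y)$.

**Lemma 5.** *With $k_0=k$ and $k_i=k_{i-1}+|\rho_i|-1$,*

$$g_{\mathbf n}(\mathbf x)=\sum_\rho\kappa(\rho)\prod_{i=1}^kW_{x_i}(k_{i-1},k_i).\tag{14}$$

*Moreover, for $x\ne y$ in $S$ and $2\le k\le n$,*

$$\beta_n(x)\,W_y(k,n)=\beta_k(x)\,W_y(k+1,n+1).\tag{15}$$

**Proof.** Fix distinct points $x_1,\dots,x_d,y$, with $d\ge0$, and let $\mathbf x$ denote $(x_1,\dots,x_d)$ padded with as many copies of $o$ as needed. Let $\bar W$ solve (13) with $\bar v_j=v_j-\sum_{i\le d}\beta_j(x_i)$ in place of $v_j$. For $\mathbf n$ of length $k-1\ge d$, put

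$$G_m(\mathbf n,s)=\sum_{\pi\in\mathcal P_s,\ |\pi|=m}g_{(\mathbf n,\pi)}(\mathbf x).$$

Sum (A3) over $\pi$, and split the partitions of $[s+1]$ according to whether $\{s+1\}$ is a block. For all $m\ge1$, this gives

$$G_m(\mathbf n,s)-\sum_iG_m(\mathbf n+e_i,s)=G_m(\mathbf n,s+1)-G_{m-1}((\mathbf n,1),s)+\bar v_{k+m-1}G_m((\mathbf n,1),s).$$

We claim that

$$g_{(\mathbf n,s)}(\mathbf x,y)=\sum_{m\ge1}\bar W(k,k+m-1)\,G_m(\mathbf n,s).$$

For $s=1$, this is (A2). Assume the claim for $s$ and insert it in (11). By the preceding identity, we obtain the claim for $s+1$ plus a linear combination of the $G_m((\mathbf n,1),s)$, with coefficients

$$-\bar W(k,k+m)+\bar v_{k+m-1}\bar W(k,k+m-1)-(\bar v_k-\beta_k(y))\bar W(k+1,k+m).$$

These vanish by the definition of $\bar W$, so the claim holds.

Now take $\mathbf n=1^{k-1}$. By (A2), neither the left-hand side nor the $G_m$ depend on $x_1,\dots,x_d$, and $G_s(1^{k-1},s)=1$. Comparing with the case $d=0$, by induction on $s$, we find that $\bar W(k,n)=W_y(k,n)$ for all $n\ge k>d$.

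Applying the claim to each argument in turn gives (14). Subtracting the recursions for $d=0$ and $d=1$ gives (15). □

### 4.2. Passing from Large to Small Samples

Let $t:S\to[0,\infty)$ and $u_j=u_0+\gamma j$, with $\gamma\ge0$. If $t\equiv0$, take $u_j\equiv1$. Consider the condition

$$v_j>0,\qquad u_j>0,\qquad\beta_j=\frac{v_j}{u_j}\,t.\tag{16}$$

If it holds for all $j\ge k$, then (13) is solved by $W_y(k,n)=[t(y)]_{n-k}\prod_{j=k}^{n-1}v_j/u_j$. For $\mathbf n$ of length $k$, (14) becomes

$$g_{\mathbf n}(\mathbf x)=\sum_\rho\kappa(\rho)\,v_k\cdots v_{m-1}\,\frac{\prod_i[t(x_i)]_{m_i-1}}{[u_k]_{m-k}}\ \ge\ \kappa(\mathbf n).\tag{17}$$

**Lemma 6.** *Assume* (A4). *If* (16) *holds for all large $j$, then it holds for all $j\ge1$.*

**Proof.** Assume (16) for $j>k$; we prove it for $j=k$. For $\pi\in\mathcal P_n$, let $\pi^+$ be $\pi$ with the block $\{n+1\}$ added. Iterating (A3) and using (A4) gives

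$$g_\pi=r_{|\pi|}\sum_{\pi'}g_{\pi'^+},\tag{18}$$

where $\pi'$ runs over the partitions of the sets $[n']$, $n'\ge n$, that extend $\pi$ without adding a block. By (17), $\kappa$ also satisfies (A4), and hence (18), at every length greater than $k$.

For $m\ge k$, let $\mathcal R_m$ consist of the partitions of the sets $[n]$, $n\ge k$, that have $m$ blocks and place $1,\dots,k$ in different blocks. Put $A_m=\sum_{\rho\in\mathcal R_m}\kappa(\rho^+)$. Each element of $\mathcal R_{m+1}$ extends $\rho^+$ for exactly one $\rho\in\mathcal R_m$. Thus (18) gives $A_m=v_{m+1}A_{m+1}$.

Fix $\mathbf x\in S^{(k)}$ and let $T=\sum_it(x_i)$. By (18), $1/r_k(\mathbf x)=\sum_{\pi\in\mathcal R_k}g_{\pi^+}(\mathbf x,\cdot)$. Expand each term by (17), at length $k+1$. A partition $\pi\in\mathcal R_k$ coarser than a given $\rho\in\mathcal R_m$ is specified by attaching each of the last $m-k$ blocks of $\rho$ to one of the first $k$. By Vandermonde's identity, the sum of $\prod_i[t(x_i)]_{m_i-1}$ over these choices is $[T]_{m-k}$. All terms are non-negative, so

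$$\frac1{r_k(\mathbf x)}=\sum_{m\ge k}A_m\,v_{k+1}\cdots v_m\frac{[T]_{m-k}}{[u_{k+1}]_{m-k}}=A_k\sum_{N\ge0}\frac{[T]_N}{[u_{k+1}]_N}.$$

In particular, $1\le A_k<\infty$ and the series converges.

If $T>0$ and $T\ge u_k$, its terms are at least $T/(T+\gamma N)$, which is impossible. Hence $T>0$ implies $T<u_k$, and so $u_k>0$ in every case. For $0\le T<u_k$, the series equals $u_k/(u_k-T)$, as is seen by telescoping the sequence $[T]_N/[u_k]_N$, which tends to zero. Therefore

$$r_k(\mathbf x)=A_k^{-1}\Big(1-\sum_it(x_i)/u_k\Big).$$

Since $t(o_j)\to0$, comparison with (12) gives $v_k=1/A_k$ and $\beta_k=v_kt/u_k$. □

### 4.3. Arrays without a Lone Point

**Proposition 1.** *Let $g$ satisfy* (A1)–(A5) *and have no lone point. Then there are an EPPF $\mathfrak q$ with all $\mathfrak q(1^k)>0$, a number $\gamma\ge0$ and a function $b:S\to[0,1)$ with $\inf b=0$ such that* (6) *holds with $f$ given by* (8). *Moreover,*

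$$r_k(\mathbf x)=\frac{\mathfrak q(1^{k+1})}{\mathfrak q(1^k)}\Big(1-\frac{\sum_ib(x_i)}{1+\gamma(k-1)}\Big),\qquad\frac{\mathfrak q(\mathbf n)}{\mathfrak q(1^k)}=\inf_{S^{(k)}}g_{\mathbf n}.\tag{19}$$

*With the convention that $\gamma=0$ when $b\equiv0$, these formulas determine $\mathfrak q$, $b$ and $\gamma$.*

**Proof.** Take any limit species and put $B_k=\{x\in S:\beta_k(x)\ne0\}$. If $B_k$ is empty, then $v_k>0$ by (12).

*Step 1: the non-empty sets $B_k$, $k\ge2$, coincide.* Suppose that $2\le k<j$, that $B_k$ and $B_j$ are non-empty, and that $B_i$ is empty for $k<i<j$. By (13), $W_y(i,n)=0$ for $k<i<n\le j$. Consequently,

$$W_y(k,j)=v_{k+1}\cdots v_{j-1}\beta_k(y),\qquad W_y(i,j+1)=(-1)^{j-i}v_i\cdots v_{j-1}\beta_j(y)\quad(k<i\le j).$$

Then (15), with $n=j$, gives $\beta_j(x)\beta_k(y)=\pm\beta_k(x)\beta_j(y)$ for $x\ne y$. Hence $x\in B_j$ and $y\in B_k$ imply $x\in B_k$ and $y\in B_j$, so $B_j=B_k$. Call the common set $B$.

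*Step 2: if $|B|\ge2$, then $j=k+1$ in Step 1.* Suppose that $j>k+1$ and take $x\ne y$ in $B$. Identity (15) for the pair $(j-1,j+1)$ reads $\beta_{j+1}(x)W_y(j-1,j+1)=0$, and the second factor is non-zero. Thus $x\notin B_{j+1}$. By Step 1, $B_{j+1}$ is empty, and so $v_{j+1}>0$. Downward induction on $i$ in (13) now gives

$$W_y(i,j+2)=(j-i+1)\,v_{j+1}W_y(i,j+1)\ne0\qquad(k<i\le j).$$

But (15) for the pair $(k,j+1)$ reads $0=\beta_k(x)W_y(k+1,j+2)$, a contradiction.

*Step 3:* (16) *holds for all large $j$, for a suitable limit species.* If $B_k$ is empty for all large $k$, take $t\equiv0$. Assume otherwise. If $B=\{z\}$, Lemma 6 applied on $S\setminus\{z\}$ with $t\equiv0$ shows that $z$ is lone. Hence $|B|\ge2$, and Step 2 gives $B_k=B$ for all $k$ from some $k_0\ge2$ on.

By (15) with $n=k+1$, we have $\beta_k=c_kt$ for $k\ge k_0$, where $t=\beta_{k_0}$ and $c_k\ne0$. Put $u_k=v_k/c_k$. Then

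$$W_y(k,k+2)=c_kc_{k+1}\,t(y)\,\big(u_{k+1}-u_k+t(y)\big),$$

and (15) with $n=k+2$ and $x\ne y$ in $B$ gives $u_{k+1}-u_k=u_{k+2}-u_{k+1}$. Thus $u_k$ is affine in $k$. This is the counterpart of the linearity step in Johnson's argument [9].

For $x\in B$, both $v_k=c_ku_k$ and $r_k(x,o,\dots,o)=c_k(u_k-t(x))$ are non-negative. At least one of the affine sequences $u_k$ and $u_k-t(x)$ is not identically zero, so $c_k$ eventually has constant sign. After increasing $k_0$ and, if necessary, changing the signs of $c_k$, $u_k$ and $t$, we may assume that $c_k>0$ for $k\ge k_0$.

By (A5), there is a limit species along which $t$ tends to $t_0=\inf t$. Passing to it replaces $t$ by $t-t_0\ge0$ and $u_k$ by $u_k-kt_0$, which is again affine. Now $v_k\ge r_k(\mathbf x)>0$ for $k\ge k_0$. Hence $u_k>0$ for these $k$, and its slope is non-negative. This is (16).

*Step 4.* By Lemma 6, (16) holds for every $j$. Divide $t$ and $(u_j)$ by $u_1$, put $b=t$, and let $\mathfrak q$ be the EPPF of $o$. Then (17) is (6) with $f$ as in (8). The first formula in (19) is (12), and it gives $b<1$. The second holds because $g_{\mathbf n}\ge\kappa(\mathbf n)$ and $\kappa(\mathbf n)$ is a limit of values of $g_{\mathbf n}$. Finally, $\kappa$ determines $v_k=1-k\kappa(2,1^{k-1})$, and hence $\mathfrak q$. Then $r_1$ determines $b$, and $r_2$ determines $\gamma$. □

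## 5. Representation Theorems

### 5.1. The Canonical Representation

**Lemma 7.** *Let $\xi$ be exchangeable, let $\mathfrak q$ be an EPPF with all $\mathfrak q(1^k)>0$, and put $v_k=\mathfrak q(1^{k+1})/\mathfrak q(1^k)$. Suppose that* (6) *holds a.e. for a symmetric family of measurable functions $f_{\mathbf m}\ge0$ such that $f_{(\mathbf m,1)}$ does not depend on its last argument and*

$$f_{\mathbf m}=\sum_if_{\mathbf m+e_i}+\frac{r_k}{v_k}f_{(\mathbf m,1)}\quad\text{a.e.}\tag{20}$$

*Then* (2) *holds on an enlarged probability space, with $\Pi\sim\mathfrak q$ and $g^Z=f$.*

**Proof.** The measures $f_{\mathbf m}\lambda_k/\mathfrak q(1^k)$ are symmetric and, by (20), satisfy (4). Since $f_{1^k}=1$, they define an exchangeable sequence $Z$ with $g^Z=f$. By (5) and (6), $\mathfrak q*Z$ has the law of $\xi$.

The transfer theorem ([17]; see also Lemma A2 of [4]) states that, for random elements of Borel spaces, if $\xi$ has the law of $\phi(\eta)$, then $\xi=\phi(\eta')$ a.s. for a copy $\eta'$ of $\eta$ defined on an enlarged space. Apply it with $\eta=(\Pi,Z)$. □

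The functions (8) satisfy (20) when $r_k$ is given by (19). Indeed, with $u_j=1+\gamma(j-1)$ and $T=\sum_ib(x_i)$, the identity reduces to $u_m=T+\gamma(m-k)+(u_k-T)$.

**Theorem 2.** *Let $\xi$ be a regular exchangeable sequence with infinitely many species. The following are equivalent:*

**(a)** *$\xi$ satisfies* (NV) *and, if it has a spike, the rank of the spike is mixed geometric;*

**(b)** *on a possibly enlarged probability space,* (2) *holds with $Z$ elementary;*

**(c)** *the directing measure of $\xi$ has the form* (1) *with $Z$ elementary.*

*In this case, the law of $Z$ and the EPPF $\mathfrak q$ of $\Pi$ are unique, and*

$$\frac{\mathfrak q(\mathbf n)}{\mathfrak q(1^k)}=\operatorname{ess\,inf}g_{\mathbf n},\qquad\frac{\mathfrak q(1^{k+1})}{\mathfrak q(1^k)}=1-k\operatorname{ess\,inf}g_{(2,1^{k-1})}.\tag{21}$$

*Unless $H$ has exactly one atom, there is no spike and $Z$ is reduced linear.*

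**Proof.** The equivalence of (b) and (c) is Theorem 1. The last sentence follows from Remark 1 and Definition 2.

*(a) implies (b).* Let $S$ be the set of all values of a sequence of independent copies of $\xi$. By Lemma 4, (A1)–(A5) hold on $S$ a.s. By the Hewitt–Savage zero–one law, every measurable quantity that depends only on the set $S$ is a.s. constant. In particular, the existence of a lone point has probability zero or one. Note also that an identity between fixed functions that holds a.s. on $S^{(k)}$ holds a.e.

Suppose that there is no lone point. The parameters $\mathfrak q$ and $\gamma$ of Proposition 1 are measurable by (19), and hence non-random. The function $b$ is the restriction to $S$ of the fixed function $1-r_1/\mathfrak q(1,1)$. Lemma 7 gives (2) with $Z$ linear. Since $\inf_Sb=0$ and $S$ avoids any given $H$-null set, $Z$ is reduced.

Suppose now that there is a lone point $z$. It is unique, hence non-random, and therefore an atom of $H$. For any limit species, $\beta_k=0$ off $z$, $v_k>0$, and $W_y(k,n)=0$ for $y\ne z$ and $n>k$. By (14), $\kappa(\mathbf n)$ is the common value of $g_{\mathbf n}$ on the tuples avoiding $z$. Thus $\kappa$, $v_k$ and $\beta_k(z)$ are non-random, and $z$ is a spike.

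Let $\mathfrak q$ be the EPPF of the limit species, and put

$$M_l=\prod_{j=1}^l\big(1-\beta_j(z)/v_j\big)>0.$$

By (10), $(v_j-\beta_j(z))\mathbb P\{J=j\}=v_j\mathbb P\{J=j+1\}$, so $\mathbb P\{J=l+1\}=H\{z\}M_l$. Since $J$ is mixed geometric, $M_l=\int(1-w)^lF(dw)$ for a probability measure $F$ on $[0,1]$. Define

$$\varphi(a,k)=M_{k-1}^{-1}\int w^a(1-w)^{k-1}F(dw).$$

Then $\varphi(0,k)=1$ and $\varphi(a,k)=\varphi(a+1,k)+(1-\beta_k(z)/v_k)\varphi(a,k+1)$. Hence (13) is solved by $W_z(k,k+a)=v_k\cdots v_{k+a-1}\varphi(a,k)$.

It follows that (14) is (6), with $f_{1^k}=1$, with $f_{(a+1,1^{k-1})}(z,\cdot)=\varphi(a,k)$, and with $f_{\mathbf m}=0$ whenever a species other than $z$ is repeated. The recursion for $\varphi$ gives (20), so Lemma 7 applies.

The resulting sequence $Z$ has no ties outside $z$. Hence its directing measure is $V\delta_z+(1-V)\tilde H^c$ with $\tilde H^c$ diffuse, and $V<1$ because there are infinitely many species. For $A\subset(\mathbb X\setminus\{z\})^{(l)}$ and $a\ge0$,

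$$\mathbb E\big[V^{a+1}(1-V)^l(\tilde H^c)^{\otimes l}(A)\big]=\varphi(a,l+1)\,\lambda^Z_{l+1}(\{z\}\times A).$$

Compare this with the same identity for $A=(\mathbb X\setminus\{z\})^{(l)}$. Since measures on $[0,1]$ are determined by their moments, $\mathbb E[(\tilde H^c)^{\otimes l}(A)\mid V]$ is constant on $\{V>0\}$. These moment measures determine the conditional law of $\tilde H^c$, so $Z$ is of spike type.

*(b) implies (a).* Lemma 2 gives (NV). Note that if $Z$ is linear and $x$ is an atom of $H$, then

$$b(x)=\mathbb E[\tilde H\{x\}^2]/H\{x\}>0.$$

Let $z$ be a spike of $\xi$. If $Z$ is reduced linear, then $r_1=\mathfrak q(1,1)(1-b)$, so $b$ is a.e. constant off $z$. This constant is zero, because $b(z)>0$ and $\operatorname{ess\,inf}b=0$. Thus, for either elementary type, $\tilde H$ has no atom other than $z$. Since $\xi^*=Z^*$, the rank $J$ is the first $j$ with $Z_j=z$. It is mixed geometric, with $V=\tilde H\{z\}$.

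*Uniqueness.* In (6), the term with $\mathbf m=1^k$ equals $\mathfrak q(\mathbf n)/\mathfrak q(1^k)$, and the other terms are non-negative. For the spike type, they vanish on $D^{(k)}$ with $D=\mathbb X\setminus\{z\}$. For reduced linear $Z$, they are $O(\varepsilon)$ on $D^{(k)}$ with $D=\{b<\varepsilon\}$.

In neither case is the restriction of $H$ to $D$ carried by a finite set. In the first case it is diffuse and non-zero. In the second, $b$ is positive at every atom but has essential infimum zero. Hence $H^{\otimes k}(D^{(k)})>0$, and regularity gives $\lambda_k(D^{(k)})>0$.

This proves the first formula in (21). The second follows from the addition rule for EPPFs. Thus $\mathfrak q$ is unique, and so is the law of $Z$, by Lemma 2. □

**Corollary 1.** *Let $\xi=\mathfrak q*Z$ be as in Theorem 2. Let $\mathfrak q'$ be any EPPF and $Z'$ any exchangeable sequence. Then $\mathfrak q'*Z'$ has the law of $\xi$ if and only if there is an EPPF $\mathfrak r$ such that*

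$$\mathfrak q=\mathfrak q'*\mathfrak r\qquad\text{and}\qquad Z'\overset{d}{=}\mathfrak r*Z.$$

*Moreover, $\xi$ is an mSSS if and only if $\operatorname{ess\,inf}\mathbb P\{\xi_2=\xi_1\mid\xi_1\}>0$. It is an mSSS with a.s. diffuse base measure if and only if this conditional probability is a positive constant.*

**Proof.** Suppose that $\mathfrak q'*Z'$ has the law of $\xi$. By Lemma 2, $Z'$ satisfies (NV), and its sequence of species has the law of $\xi^*$. The measures $\lambda_k^{Z'}$ and the functions $r_k^{Z'}$ are positive multiples of $\lambda_k$ and $r_k$. Thus $Z'$ is regular and satisfies (a).

Theorem 2 gives $Z'=\mathfrak r*Z''$ with $Z''$ elementary. Uniqueness for $\xi$ then yields $\mathfrak q=\mathfrak q'*\mathfrak r$ and $Z''\overset d=Z$. The converse is associativity.

The last two claims follow from (21) and the identity $g_{(2)}=\mathfrak q'(2)+\mathfrak q'(1,1)g^{Z'}_{(2)}$, which holds for every representation. □

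For instance, however a Dirichlet process with diffuse base measure $H$ is written as an mSSS, the latent sequence must be an SSS with base measure $H$.

**Example 1** (Two discounts)**.** Let $H_1,H_2$ be diffuse probabilities on disjoint sets $\mathbb X_1,\mathbb X_2$. Let $P_i$ be a Pitman–Yor process with parameters $(\sigma_i,\theta_i,H_i)$, where $1>\sigma_1>\sigma_2\ge0$ and $\theta_i>0$. Take $P=UP_1+(1-U)P_2$, with $U\sim\mathrm{Beta}(\theta_1,\theta_2)$ and all three components independent.

Put $\theta=\theta_1+\theta_2$ and $\sigma(x)=\sigma_i$ on $\mathbb X_i$. An observed species $x$ is repeated with probability $(n_x-\sigma(x))/(\theta+n)$. A new species is drawn from $H_i$ with probability $(\theta_i+k_i\sigma_i)/(\theta+n)$, where $k_i$ counts the species seen in $\mathbb X_i$.

Thus (NV) holds and $H$ is diffuse, yet the weights depend on the values. The conclusion of [8] therefore fails under (NV). By (21) and (19), $\mathfrak q$ is the Pitman–Yor EPPF with parameters $(\sigma_1,\theta)$, and

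$$b(x)=\frac{\sigma_1-\sigma(x)}{\theta+\sigma_1},\qquad\gamma=\frac{\sigma_1}{\theta+\sigma_1},$$

in agreement with the coagulation identity of [7].

### 5.2. The Role of the Hypotheses

Without regularity, the parameters may be random. One obtains mixtures in which the weights and the base measure can be dependent, a case mentioned but not pursued in Section 3.1 of [4].

**Proposition 2.** *Let $\xi$ be exchangeable with infinitely many species and satisfy* (NV). *Let $E$ be the event that its set of species $S$ has no lone point, and suppose that $\mathbb P(E)>0$. There are a random EPPF $\tilde{\mathfrak q}$ and a random $\tilde\gamma\ge0$, both functions of $S$, with the following property. Given $E$ and $(\tilde{\mathfrak q},\tilde\gamma)$, the sequence $\xi$ is distributed as $\tilde{\mathfrak q}*Z$, where $Z$ is reduced linear with parameter $\tilde\gamma$.*

**Proof.** Take the parameters given by Lemma 4 and Proposition 1. Conditioning on a function of $S$ preserves exchangeability. Since $S$ is a function of $\xi^*$, it also preserves the second formula in (9), and hence the densities $g_{\mathbf n}$. Under almost every conditional law the parameters are constant, and Lemma 7 applies as in the proof of Theorem 2. □

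**Example 2** (The condition on the rank is needed)**.** Let $\eta$ be a $\sigma$-stable completely random measure, $0<\sigma<1$, with diffuse base probability $G$ and $\mathbb Ee^{-u\eta(\mathbb X)}=e^{-u^\sigma}$. Put

$$P=\frac{\delta_z+\eta}{1+\eta(\mathbb X)},\qquad I(s)=\int_0^\infty u^{s-1}e^{-u-u^\sigma}du.$$

Consider a sample of size $n$ in which $z$ occurs $a\ge0$ times and $k$ other species occur $n_1,\dots,n_k$ times. The usual Palm calculation for normalized random measures [18] gives its density with respect to $G^{\otimes k}$:

$$\frac{\sigma^kI(a+k\sigma)}{\Gamma(n)}\prod_{i=1}^k\frac{\Gamma(n_i-\sigma)}{\Gamma(1-\sigma)}.$$

Once $z$ has appeared, new values have law $G$. Before that, they equal $z$ or are drawn from $G$, with odds $I(k\sigma+1):\sigma I(k\sigma+\sigma)$. The sequence is therefore regular, satisfies (NV), and has the spike $z$.

Integration by parts gives $I(s+1)+\sigma I(s+\sigma)=sI(s)$, whence

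$$0<\mathbb P\{J>k\}=\sigma I(k\sigma)/\Gamma(k)\le\Gamma(k\sigma)/\Gamma(k).$$

This decays faster than any geometric sequence, whereas a mixed geometric rank satisfies $\mathbb P\{J>k\}\ge\mathbb P\{J>1\}^k$. Hence (b) fails.

**Example 3** (Infinitely many species are needed)**.** Let $H_1\ne H_2$ be equivalent diffuse probabilities. With probability $1/2$, let $\xi$ be constant, with value drawn from $H_1$; otherwise, let it be i.i.d. from $H_2$. This sequence is regular, satisfies (NV), and has no spike.

If (b) held, $Z$ would be linear with $\mathfrak q(1^3)>0$, and $\mu_{(2,1)}=0$ would force $b=0$ a.e. Then $g_{(2)}$ would be constant, whereas $g_{(2)}=dH_1/d(H_1+H_2)$.

### 5.3. Predictive Characterization of gSSS

For a non-random base measure, no assumption on regularity, spikes or the number of species is required. For diffuse $H$, the next equivalence is the theorem of [8]. Its "only if" part is contained in Proposition 8 of [4].

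**Theorem 3.** *Let $\xi$ be exchangeable, with marginal law $H$ not carried by a finite set. Then $\xi$ is a gSSS with base measure $H$ if and only if* (NV) *holds with*

$$K_k(\cdot\mid\mathbf x)=H(\cdot\mid\mathbb X\setminus\{x_1,\dots,x_k\}).\tag{22}$$

*The latent EPPF is unique: $\mathfrak q(\mathbf n)$ is the $H^{\otimes k}$-essential infimum of $d\mu_{\mathbf n}/dH^{\otimes k}$ on $\mathbb X^{(k)}$.*

**Proof.** Put $a(x)=H\{x\}$. By (5), $\xi$ is a gSSS with parameters $(\mathfrak q,H)$ exactly when, on $\mathbb X^{(k)}$,

$$\mu_{\mathbf n}(d\mathbf x)=\sum_\rho\mathfrak q(\rho)\prod_ia(x_i)^{m_i-1}\,H^{\otimes k}(d\mathbf x).\tag{23}$$

The restriction of $H$ to $\{a<\varepsilon\}$ is never carried by a finite set, so (23) gives the formula for $\mathfrak q$. Condition (22) means that each $\mu_{(\mathbf n,1)}$ is the restriction to $\mathbb X^{(k+1)}$ of a product measure with last factor $H$. This also follows from (23).

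Conversely, assume (22). The product property is preserved under mixtures, so we first replace the law of $\xi$ by its average with $H^{\otimes\mathbb N}$. By induction, $\lambda_k$ has a density $d_k\ge1/2$ with respect to $H^{\otimes k}$. This density is symmetric and does not depend on its last argument.

Let $S$ be the set of values of an i.i.d. sequence from $H$; it is a.s. infinite. Then $d_k$ is constant on $S^{(k)}$, and the constant is non-random by the Hewitt–Savage law. Hence

$$r_k(\mathbf x)=\frac{d_{k+1}}{d_k}\Big(1-\sum_ia(x_i)\Big)>0,$$

and, as in Lemma 4, $g$ is a.s. an array on $S$.

Along any limit species, $a$ tends to zero. Thus $v_k=d_{k+1}/d_k$, and (16) holds for all $j$ with $t=a$ and $u_j=1$. By (17), $\kappa(\mathbf n)=\inf_{S^{(k)}}g_{\mathbf n}$, which is again non-random. Multiplying (17) by $d_k$ gives (23), with an EPPF $\bar{\mathfrak q}$ such that $\bar{\mathfrak q}(1^k)=d_k\ge1/2$.

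By linearity, the original law satisfies (23) with $\mathfrak q=2\bar{\mathfrak q}-\mathfrak e$. This function is symmetric, non-negative and normalized, and it obeys the addition rule. It is therefore an EPPF. □

**Remark 2.** Some condition on the support is necessary. Every exchangeable binary sequence draws its new values according to (22). If $H$ is uniform on $\{0,1\}$, however, a gSSS is invariant in law under the exchange of $0$ and $1$, and a binary exchangeable sequence with uniform marginal need not be.

**Remark 3.** Theorem 3 can be applied conditionally on a random base measure $\tilde H$ that is a.s. not finitely supported. A sequence is an mSSS with base measure $\tilde H$ exactly when, given $\tilde H$, it is exchangeable with marginal $\tilde H$, it satisfies (22) with $H=\tilde H$, and the resulting EPPF is non-random and different from $\mathfrak e$.

## 6. Conclusions and Discussion

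In [4], the latent representation is deduced from an assumed form of the directing measure. We have deduced it from a condition on the prediction of new values, identified the latent sequences that can occur, and described all the latent representations of the resulting models. Although (NV) places no explicit restriction on the predictive weights, exchangeability forces them, in the absence of a spike, to be generated by one EPPF, one function $b$ and one constant $\gamma$.

The classification under (NV) is complete for regular sequences with infinitely many species and no spike. When there is a spike, Theorem 2 determines exactly when an elementary representation exists. We have not classified non-regular sequences with a lone species. Nor have we classified sequences with finitely many species outside the setting of Theorem 3; Example 3 shows that further solutions occur there.
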